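# The Approximation Ratio of Compressed Annealing for Covering Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Compressed annealing is simulated annealing in which violated constraints are charged through a growing multiplier, called pressure. We determine what it can achieve in polynomial time on weighted set cover and integer-valued submodular cover. The chain starts from the empty solution, flips one uniformly chosen item at a time, and is penalized by the amount left uncovered. Suppose that some optimal solution consists of items covering at most $k$ units each, and that pressures are drawn from a set $\Lambda$. The infimum of the attainable worst-case approximation ratios is then exactly

$$\sup_{c>0}\ \frac1c\sum_{j=1}^k \inf\{\lambda\in\Lambda:\lambda>c/j\}.$$

Increasing compression at low temperature approaches this ratio in polynomial time. Any smaller ratio requires exponential time, even if temperature and pressure are adaptive and nonmonotone. With unrestricted pressures the ratio is the harmonic number $H_k$, which is optimal to leading order unless $\mathbf P=\mathbf{NP}$. In contrast, for every $\gamma\in(0,1)$ there are unit-cost instances with sets of size at most $k$ on which every fixed pressure, under every cooling rule, has ratio $\Omega(k^{1-\gamma})$ for superpolynomial time.

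**Keywords:** simulated annealing, penalty methods, set cover, approximation algorithms.

## 1 Introduction

Many constrained problems take the form

$$\begin{array}{ll}\mathbf{CP} & \text{minimize}\quad f(x)\\ & \text{subject to:}\quad G_i(x)\ge b_i\ \text{ for all } i,\qquad x\in\mathcal S,\end{array}$$

with $\mathcal S$ finite. A penalty method measures infeasibility by a function such as $p(x)=\sum_i[b_i-G_i(x)]^+$ and searches all of $\mathcal S$ for small values of

$$v(x,\lambda)=f(x)+\lambda p(x).$$

Compressed annealing (Morse, 1997; Ohlmann et al., 2004) conducts this search with a Metropolis chain, raising the pressure $\lambda$ during the run. We ask what raising the pressure contributes when the running time is limited.

### 1.1 Penalties, Annealing, and Running Time

Hajek (1988) characterizes the cooling schedules under which simulated annealing converges in probability, and Catoni (1992) finds the optimal asymptotic rate. For a growing penalty, Yao (2000) and Robini et al. (2002) give sufficient conditions for convergence, and Ohlmann et al. (2004) give a necessary and sufficient one. In that condition, compression deepens local minima and so calls for slower cooling. Computational work nevertheless favors variable penalties over static ones (Ohlmann and Thomas, 2007). We know of no earlier theorem that establishes such an advantage for annealing.

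Polynomial-time results for annealing mostly concern a fixed energy function. Sasaki and Hajek (1988) treat matchings. Wegener (2005) shows on spanning trees that cooling can outperform every fixed temperature, and Doerr et al. (2022) obtain an approximation scheme for that problem. Chen et al. (2023) prove lower bounds for independent sets that allow adaptive temperatures. Gheissari et al. (2023) recover planted cliques by descent on a relaxation with a fixed multiplier.

For covering problems, the greedy algorithm has ratio $H_k=1+\frac12+\dots+\frac1k$ when each item covers at most $k$ units (Chvátal, 1979; Wolsey, 1982). Specialized algorithms for set cover improve lower-order terms (Gupta et al., 2022), but a ratio of $\ln k-O(\ln\ln k)$ is **NP**-hard to attain (Trevisan, 2001). Friedrich et al. (2010) and Qian et al. (2015) show that multi-objective evolutionary search obtains logarithmic ratios where search with a static penalty can fail. Neumann and Rudolph (2024) obtain greedy-type guarantees for submodular maximization by gradually relaxing a hard budget.

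The closest relatives of our upper bound are the threshold greedy algorithms of Cormode et al. (2010), Badanidiyuru and Vondrák (2014), and Chakrabarti and Wirth (2016). Pressure plays the part of a reciprocal threshold. Those algorithms never discard an item, whereas annealing discards items and also moves uphill.

### 1.2 Motivation and Summary of Results

Ohlmann et al. (2004) close by asking for a class of problems on which the algorithm can be analyzed quantitatively. They also ask how the transient period, before the pressure is large enough to stabilize the ordering of states, affects solution quality. We answer both questions for covering problems, with single-item moves and the empty solution as starting point.

Theorem 1 gives an exact formula for the best worst-case ratio attainable in polynomial time from a prescribed set of pressures. A predetermined, increasing compression schedule approaches this ratio. Reheating, decompression, and feedback from the current state cannot improve it in subexponential time.

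Theorem 2 lets the pressures be tuned to the instance. For unit-cost set cover with sets of size at most $k$, and any fixed number $L$ of distinct pressures, the best ratio attainable in polynomial time is $k^{1/L+o(1)}$. The case $L=1$ is ordinary simulated annealing with a penalty. Every cover without a redundant set already has ratio at most $k$, so compression takes the algorithm from a nearly trivial guarantee to a nearly optimal one.

The upper bounds come from Theorem 3, which holds for any nonnegative $f$ and $p$ and any symmetric generation matrix. At low temperature, it bounds the cost of the solution by the work $\int p\,d\lambda$ done in compression, with $p$ maximized over approximate local minima. The depths of these minima play no role.

We describe covering problems in §2, and give the chain and the main results in §3. The work bound is proved in §4 and evaluated for covering problems in §5. In §6 we construct the hard instances, and §7 assembles the proofs.

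## 2 Covering Problems under Pressure

Let $E$ be a set of $m$ items with positive costs $c_u\in[c_{\min},c_{\max}]$. The states are the subsets $x\subseteq E$, and $f(x)=\sum_{u\in x}c_u$. The *gain* of item $u$ at $x$ is

$$d_u(x)=p(x)-p(x\cup\{u\}).$$

**Assumption 1.** *The function $p$ is integer-valued and $p(E)=0<p(\emptyset)$. Moreover, $d_u(x)\ge d_u(y)\ge0$ whenever $x\subseteq y$.*

We call such an instance a *covering instance*. A state is feasible if $p(x)=0$, and $f^*$ is the least cost of a feasible state. The instance has *width* $k$ if some optimal solution $z$ satisfies $d_u(\emptyset)\le k$ for all $u\in z$.

In set cover, the items are sets and $p$ counts uncovered elements. An instance whose sets have at most $k$ elements has width $k$. Assumption 1 also accommodates binary programs $Ax\ge b$ with nonnegative integer data, where $p$ is the total shortfall.

For a set of pressures $\Lambda\subseteq(0,\infty)$, define

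$$\Lambda^+(a)=\inf\{\lambda\in\Lambda:\lambda>a\},\qquad \varphi_\Lambda(c)=\sum_{j=1}^k\Lambda^+(c/j),\qquad R_k(\Lambda)=\sup_{c>0}\frac{\varphi_\Lambda(c)}{c},$$

where $\inf\emptyset=\infty$. The quantity $\rho(\Lambda)=R_1(\Lambda)$ is the supremum of the multiplicative gaps in $\Lambda$.

Suppose that $\Lambda=\{\lambda_1<\dots<\lambda_L\}$ with $\lambda_L>c$. Put $\lambda_0=0$ and read $c/0$ as $\infty$. Then $\Lambda^+(c/j)$ is the sum of $\lambda_{l+1}-\lambda_l$ over those $l$ with $\lambda_l\le c/j$. Exchanging sums gives

$$\varphi_\Lambda(c)=\sum_{l=0}^{L-1}(\lambda_{l+1}-\lambda_l)\min\{k,\lfloor c/\lambda_l\rfloor\}.\tag{1}$$

**Lemma 1.** *The following hold for every $k\ge1$.*

(a) *$H_k+\rho(\Lambda)-1\le R_k(\Lambda)\le\rho(\Lambda)H_k$.*

(b) *If $\Lambda=\{\rho^l:l\in\mathbb Z\}$ with $\rho>1$, then $\left|R_k(\Lambda)-\frac{\rho-1}{\ln\rho}\ln k\right|\le2\rho$.*

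(c) *If $R_k(\Lambda)<\infty$ and $0<\epsilon\le\frac12$, then $\Lambda$ has a subset $\Lambda'$ with $O(\epsilon^{-1}\ln(2kc_{\max}/c_{\min}))$ points such that $\varphi_{\Lambda'}(c)\le(1+\epsilon)^2R_k(\Lambda)\,c$ for all $c\in[c_{\min},2c_{\max}]$.*

*Proof.* For (a), use $a\le\Lambda^+(a)\le\rho(\Lambda)a$. For the lower bound, choose $c$ to nearly maximize $\Lambda^+(c)/c$.

For (b), identity (1) holds with $\lambda_l=\rho^l$ and the sum taken over $\mathbb Z$. The terms with $\lambda_l\le c/k$ total at most $\rho c$. The number of $l$ with $c/k<\lambda_l\le c$ is within one of $\ln k/\ln\rho$. Each of these terms would equal $(\rho-1)c$ without the floor, and the floors remove at most $\Lambda^+(c)\le\rho c$ altogether.

For (c), let $a_l=(1+\epsilon)^lc_{\min}/k$ for $l=0,1,\dots$, stopping at the first value that is at least $2c_{\max}$. For each $l$, place in $\Lambda'$ a point of $\Lambda\cap(a_l,(1+\epsilon)\Lambda^+(a_l)]$. Every $a\in[c_{\min}/k,2c_{\max}]$ has some $a_l\in[a,(1+\epsilon)a]$, so

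$$(\Lambda')^+(a)\le(1+\epsilon)\Lambda^+((1+\epsilon)a).$$

Now sum over $a=c/j$. $\square$

## 3 Markov Chain Model and Main Results

### 3.1 Policies and Staged Schedules

The chain starts at $Y(0)=\emptyset$. At step $t$ it has a temperature $\tau(t)>0$ and a pressure $\lambda(t)>0$. An item is drawn uniformly from $E$, and the candidate $y$ is formed from $x=Y(t)$ by adding the item if it is absent and removing it otherwise. The candidate becomes $Y(t+1)$ with probability

$$\exp\left(-[v(y,\lambda(t))-v(x,\lambda(t))]^+/\tau(t)\right).\tag{2}$$

Otherwise $Y(t+1)=x$.

A *policy* is any rule, possibly randomized, that chooses $(\tau(t),\lambda(t))$ from the instance and the history of the run, before the item for step $t$ is drawn. We write $\mathcal F_t$ for the history up to and including this choice. Our lower bounds apply to policies.

The upper bounds need much less freedom. A *staged schedule* has pressures $0<\lambda_1<\dots<\lambda_L$ and temperatures $\tau_1\ge\dots\ge\tau_L>0$. Stage $i$ consists of $T_i$ steps at $(\tau_i,\lambda_i)$. The lengths $T_i$ are drawn independently before the run, and for an integer parameter $T$ they satisfy

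$$0\le T_i\le T^2,\qquad P\{T_i=s\}\le1/T\quad\text{for all }s.\tag{3}$$

Our step counts refer to $T_i$ uniform on $\{0,\dots,T-1\}$. The binomial law with $T^2$ trials and success probability $\frac12$ also satisfies (3). Thus deterministic stages of length $T^2$ may be used if the chain idles with probability $\frac12$ at each step.

### 3.2 The Exact Ratio

Say that the run *attains ratio $r$ by time $N$* if $Y(t)$ is feasible and $f(Y(t))\le rf^*$ for some $t\le N$.

**Theorem 1.** *Let $\Lambda\subseteq(0,\infty)$ be nonempty.*

(a) *Let $k\ge1$, $R_k(\Lambda)<\infty$, and $\epsilon,\delta\in(0,\frac12]$. There is a staged schedule with pressures in $\Lambda$, depending on the instance only through $m,k,c_{\min},c_{\max}$, with the following property. On every covering instance of width $k$, with probability at least $1-\delta$, the final state is feasible and costs at most $(1+\epsilon)R_k(\Lambda)f^*$. The number of steps is at most*

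$$N=O\left(R_k(\Lambda)\,m^2\epsilon^{-3}\delta^{-1}\ln^2(2kc_{\max}/c_{\min})\right).$$

*Any nonincreasing stage temperatures below a threshold of order $\epsilon c_{\min}/\ln N$ may be used.*

(b) *Let $k\ge1$, $1\le r<R_k(\Lambda)$, and $\tau^\circ\in(0,\infty]$. There are $\gamma>0$ and weighted set cover instances of width $k$, with $m$ arbitrarily large, on which*

$$P\{\text{the run attains ratio }r\text{ by time }e^{\gamma m}\}\le e^{-\gamma m}$$

*for every policy that has $\lambda(t)\in\Lambda$ whenever $\tau(t)<\tau^\circ$.*

(c) *Let $\rho(\Lambda)<\infty$ and $\epsilon\in(0,1)$. There is $\gamma>0$ such that, for all large $k$, some weighted set cover instance with at most $k^3$ sets, all of size at most $k$, satisfies*

$$P\{\text{the run attains ratio }(1-\epsilon)R_k(\Lambda)\text{ by time }e^{\gamma k}\}\le e^{-\gamma k}$$

*for every policy with pressures in $\Lambda$.*

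Parts (a) and (b) identify $R_k(\Lambda)$ as the exact threshold for each width $k$. The instances in (b) contain large sets that the optimal solution does not use. Part (c) shows that the threshold remains asymptotically correct when every set is small.

These instances depend on $\Lambda$, and their costs are unequal. The lower bound in the next theorem uses a single unit-cost instance for all policies.

**Theorem 2.** *Fix $L\ge1$, and consider unit-cost set cover with sets of size at most $k$, where $k\ge2$.*

(a) *For $\delta\in(0,\frac12]$, a staged schedule with the $L$ pressures $\lambda_i=3k^{i/L-1}$ attains ratio $4(L+2)k^{1/L}$ in $O(L^3k^{1/L}m^2/\delta)$ steps, with probability at least $1-\delta$.*

(b) *Let $\gamma\in(0,1)$. For all large $k$, there are an instance with $m\le k^8$ and disjoint intervals $I_1,\dots,I_L\subset(0,1)$ such that, under every policy, the following holds with probability at least $1-\exp(-k^\gamma/200)$. If $t\le\exp(k^\gamma/200)$ and $Y(t)$ is feasible with*

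$$f(Y(t))\le\frac{k^{(1-\gamma)/L}}{8(L+1)}f^*,$$

*then some step before $t$ had pressure above $1$, and for each $i$ some step before $t$ had pressure in $I_i$ and temperature below $3/\ln m$. In particular, at least $L+1$ distinct pressures were used.*

The exponent $1/L$ in part (a) is the one that Chakrabarti and Wirth (2016) obtain for a greedy algorithm with $L$ thresholds. Part (b) shows that no control of the temperature improves it.

#### 3.2.1 Consequences for Cooling and Compression

By Lemma 1(a), a bounded ratio on instances of width $k$ is attainable in polynomial time if and only if $\rho(\Lambda)<\infty$. Ratios arbitrarily close to $H_k$ are attainable if and only if $\Lambda$ is dense in $(0,\infty)$. By Lemma 1(b), multiplying the pressure by $\rho$ at each stage changes the leading term from $\ln k$ to $\frac{\rho-1}{\ln\rho}\ln k$.

The order of cooling and compression also matters. On the instance of Theorem 2(b), a schedule fails if it passes through the intervals $I_i$ while the temperature is still at least $3/\ln m$. So the logarithmic temperature scale in Theorem 1(a) cannot be avoided. For worst-case performance on these problems, one should cool first and then compress.

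The minimum spanning tree problem has width one when $p$ is the number of components minus one. Theorem 1(a) with $\Lambda=(0,\infty)$ therefore gives a connected spanning subgraph of cost at most $(1+\epsilon)f^*$, in time polynomial in the input size and $1/\epsilon$. In the bound of Doerr et al. (2022) for annealing without compression, $1/\epsilon$ appears in the exponent.

The infeasible states visited along the way are useful as well. One run nearly achieves the guarantee of Nemhauser et al. (1978) at every cardinality that it reaches.

**Corollary 1.** *Consider a covering instance with unit costs and $d_u(\emptyset)\le k$ for all $u$. Let $\epsilon\in(0,\frac14]$ and $\delta\in(0,\frac12]$. Use the pressures $\lambda_i=(1+\epsilon)^{i-1}/k$, ending with the first one above $2$, and choose $T$ and $\tau_1$ as in (7) below with $R=(1+\epsilon)H_k$. With probability at least $1-\delta$, the final state is feasible and, for every cardinality $s\ge1$ reached by the run, the first state $y$ with $|y|=s$ satisfies*

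$$p(\emptyset)-p(y)\ge\left(1-e^{-1+4\epsilon}\right)\max_{|z|\le s}\,[p(\emptyset)-p(z)].$$

#### 3.2.2 Outline of Proof

The value of $v$ changes for two reasons. Raising the pressure by $\Delta\lambda$ adds $p\,\Delta\lambda$, which we call work. A transition adds an amount that we call heat. In §4 we show that, at low temperature, the accumulated heat is bounded above by a small error and each stage ends at an approximate local minimum. The final cost is then essentially bounded by the work, however often items were added and removed. In §5 we observe that at a local minimum, an item of cost $c$ has gain at most $\lfloor c/\lambda\rfloor$. Identity (1) converts this into the upper bound.

The instances of §6 are grids that can be covered cheaply by columns or expensively by rows. The rows are priced so that, at any pressure in $\Lambda$ at which a column is worth adding, some missing row is worth adding too. Rows come in many copies, so they are found first. High temperature could still admit enough columns to make the rows unprofitable. We prevent this by attaching to each row extra elements that become uncovered at high temperature. One potential function then has negative drift for every permitted choice of temperature and pressure.

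## 4 Paying for Compression

In this section only, $\mathcal S$ is any finite set and $f,p\ge0$ are arbitrary. Candidates are generated by a symmetric stochastic matrix $\Gamma$, whose positive entries are at least $\Gamma_{\min}$, and are accepted according to (2). The chain starts at a given state $x_0$ and follows a staged schedule.

Fix $\theta>0$. A state $x$ is *$\theta$-stable at $\lambda$* if $v(y,\lambda)\ge v(x,\lambda)-\theta$ whenever $\Gamma(x,y)>0$. Let $\bar p_0=p(x_0)$, and for $l\ge1$ let $\bar p_l$ be the largest value of $p$ among states that are $\theta$-stable at $\lambda_l$. With $\lambda_0=0$, put

$$U_i=f(x_0)+\sum_{l=0}^{i-1}(\lambda_{l+1}-\lambda_l)\bar p_l.$$

Let $t_i=T_1+\dots+T_i$ and $X_i=Y(t_i)$, with $t_0=0$.

**Theorem 3.** *Let $\epsilon\in[0,\frac12]$ and $\delta\in(0,1)$. Let $A\ge\max\{1,\sum_x e^{-\epsilon f(x)/\tau_1}\}$ and $h\ge\tau_1\ln(3ALT^2/\delta)$. Suppose that*

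$$\frac{\theta}{2\tau_1}\ge\ln\frac{3L}{\Gamma_{\min}\delta},\qquad T\ge\frac{3L}{\Gamma_{\min}\delta}\left(\frac{4(U_L+h)}{\theta}+\ln|\mathcal S|\right).\tag{4}$$

*Then, with probability at least $1-\delta$, the following hold for all $i=1,\dots,L$.*

(a) *$X_i$ is $\theta$-stable at $\lambda_i$.*

(b) *For $t_{i-1}\le t\le t_i$,*

$$v(Y(t),\lambda_i)\le U_i+h+\epsilon\max_{s\le t}f(Y(s))\le\frac{U_i+h}{1-\epsilon}.$$

We need two lemmas. Both use the detailed balance relation

$$\Pi(x,y)\,e^{(v(y,\lambda)-v(x,\lambda))/\tau}=\Pi(y,x)\tag{5}$$

for the transition matrix $\Pi$ at $(\tau,\lambda)$. Define the heat absorbed by time $t$ as

$$Q(t)=\sum_{s<t}\left[v(Y(s+1),\lambda(s))-v(Y(s),\lambda(s))\right].$$

The first lemma bounds it using the path-reversal argument of Crooks (1998).

**Lemma 2.** *With probability at least $1-\delta/3$, we have $Q(t)\le h+\epsilon\max_{s\le t}f(Y(s))$ for all $t\le t_L$.*

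*Proof.* Condition on the stage lengths, and let $\Pi_s$ be the transition matrix of step $s$. Put

$$J(t)=\sum_{s<t}\frac{Q(s+1)-Q(s)}{\tau(s)}.$$

Applying (5) to every step of every path from $x_0$ to $y$ gives

$$E\left[e^{J(t)}I\{Y(t)=y\}\right]=(\Pi_{t-1}\cdots\Pi_0)(y,x_0)\le1.$$

Hence $E\exp(J(t)-\epsilon f(Y(t))/\tau_1)\le A$. Apply Markov's inequality and a union bound over the at most $LT^2$ positive times. With probability at least $1-\delta/3$,

$$\tau_1J(t)\le h+\epsilon f(Y(t))\qquad\text{for all }t\le t_L.$$

For $t\ge1$, summation by parts gives

$$Q(t)=\tau(t-1)J(t)+\sum_{s=1}^{t-1}(\tau(s-1)-\tau(s))J(s).$$

The coefficients are nonnegative and sum to $\tau(0)\le\tau_1$, and the result follows. $\square$

The second lemma shows that a stage ends at a stable state even if the chain is far from equilibrium. It is a discrete-time form of the entropy argument used by Liu et al. (2024) for locally stationary distributions.

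**Lemma 3.** *Run one stage at $(\tau,\lambda)$ from a state $x$, with $\tau\le\theta/2$ and a length satisfying (3). The probability that the last state is not $\theta$-stable at $\lambda$ is at most*

$$\frac1{\Gamma_{\min}}\left(\frac{2v(x,\lambda)/\theta+\ln|\mathcal S|}{T}+e^{-\theta/(2\tau)}\right).$$

*Proof.* Write $v=v(\cdot,\lambda)$, and let $\pi$ be the distribution proportional to $e^{-v/\tau}$. Let $\mu_s$ be the law after $s$ steps, and let $D_s=D(\mu_s\|\pi)\ge0$ be its relative entropy. Since $v\ge0$, we have $D_0\le v(x)/\tau+\ln|\mathcal S|$.

Consider the two distributions on pairs

$$F(y,y')=\mu_s(y)\Pi(y,y'),\qquad \tilde F(y,y')=\mu_{s+1}(y')\Pi(y',y).$$

By (5), $D(F\|\tilde F)=D_s-D_{s+1}$. In particular this difference is nonnegative.

Let $W=\{(y,y'):v(y')<v(y)-\theta\}$. By (2), $\tilde F(W)\le e^{-\theta/\tau}$. Downhill candidates are always accepted, so $F(W)\ge\Gamma_{\min}\,\mu_s\{\text{not }\theta\text{-stable}\}$.

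Put $\kappa=\theta/(2\tau)\ge1$. The entropy inequality $E_F\psi\le D(F\|\tilde F)+\ln E_{\tilde F}e^\psi$, with $\psi=\kappa I_W$, yields

$$\kappa\,\Gamma_{\min}\,\mu_s\{\text{not }\theta\text{-stable}\}\le D_s-D_{s+1}+e^{-\kappa}.$$

Average over the length $s$. By (3), the average of the right side is at most $D_0/T+e^{-\kappa}$. Dividing by $\kappa\Gamma_{\min}$ completes the proof. $\square$

*Proof of Theorem 3.* For $t_{i-1}\le t\le t_i$, telescoping gives

$$v(Y(t),\lambda_i)=f(x_0)+\sum_{l=0}^{i-1}(\lambda_{l+1}-\lambda_l)p(X_l)+Q(t).\tag{6}$$

Let $\mathcal B_i$ be the event that $v(X_{i-1},\lambda_i)\le2(U_L+h)$ and $X_i$ is not $\theta$-stable at $\lambda_i$. Lemma 3 and (4) give $P(\mathcal B_i)\le2\delta/(3L)$. So with probability at least $1-\delta$, no $\mathcal B_i$ occurs and the conclusion of Lemma 2 holds.

On this event we use induction. Suppose that (a) holds for the stages before $i$. Then $p(X_l)\le\bar p_l$ for $l<i$, and (6) gives the first inequality of (b) in stages $1,\dots,i$. Since $f\le v$ and $U_1\le\dots\le U_i$, the number $\hat f=\max_{s\le t_i}f(Y(s))$ satisfies

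$$\hat f\le U_i+h+\epsilon\hat f.$$

This gives the second inequality of (b). In particular $v(X_{i-1},\lambda_i)\le2(U_L+h)$. As $\mathcal B_i$ does not occur, (a) holds for stage $i$. $\square$

## 5 Summing the Work

We now return to covering instances and the chain of §3.1.

**Theorem 4.** *Consider a covering instance of width $k$, and let $\epsilon,\delta\in(0,\frac12]$. Suppose that the pressures $\Lambda'=\{\lambda_1,\dots,\lambda_L\}$ of a staged schedule satisfy $\varphi_{\Lambda'}(c)\le Rc$ for all $c\in[c_{\min},2c_{\max}]$, where $R<\infty$. If*

$$T\ge\frac{27RLm^2}{\epsilon\delta},\qquad\tau_1\le\frac{\epsilon c_{\min}}{2\ln(9mLT/\delta)},\tag{7}$$

*then with probability at least $1-\delta$ the final state is feasible and costs at most $\frac{1+2\epsilon}{1-\epsilon}Rf^*$.*

Assumption 1 enters through the following bound.

**Lemma 4.** *For all $x,z\subseteq E$, we have $p(x)\le p(z)+\sum_{u\in z}d_u(x)$. If $x$ is $\theta$-stable at $\lambda$, then*

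$$d_u(x)\le\min\{d_u(\emptyset),\lfloor(c_u+\theta)/\lambda\rfloor\}.$$

*Proof.* Add the items of $z$ to $x$ one at a time. By Assumption 1, $p(x)-p(x\cup z)\le\sum_{u\in z}d_u(x)$ and $p(x\cup z)\le p(z)$.

For $u\notin x$, stability gives $c_u-\lambda d_u(x)\ge-\theta$, while $d_u(x)=0$ for $u\in x$. Gains are integers and are largest at $\emptyset$. $\square$

*Proof of Theorem 4.* The hypothesis implies $R\ge1$ and $\lambda_L>2c_{\max}$. Let $z$ be an optimal solution with $d_u(\emptyset)\le k$ for all $u\in z$. Set $\theta=\epsilon f^*/|z|$, so that $\epsilon c_{\min}\le\theta\le\epsilon c_{\max}$. Lemma 4 gives

$$\bar p_l\le\sum_{u\in z}\min\{k,\lfloor(c_u+\theta)/\lambda_l\rfloor\},\qquad0\le l\le L.$$

In particular $\bar p_L=0$. By (1),

$$U_L\le\sum_{u\in z}\varphi_{\Lambda'}(c_u+\theta)\le R(f^*+\theta|z|)=(1+\epsilon)Rf^*.$$

We verify the hypotheses of Theorem 3, with $\Gamma_{\min}=1/m$ and $\ln|\mathcal S|\le m$. By (7),

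$$\sum_xe^{-\epsilon f(x)/\tau_1}=\prod_{u\in E}\left(1+e^{-\epsilon c_u/\tau_1}\right)\le(1+1/m)^m\le3.$$

So we may take $A=3$ and $h=\epsilon c_{\min}$. The first condition in (4) follows from (7) and $\theta\ge\epsilon c_{\min}$. For the second, note that $U_L+h\le(1+2\epsilon)Rf^*\le2Rf^*$, whence

$$4(U_L+h)/\theta+m\le9Rm/\epsilon.$$

Theorem 3(a) now gives $p(X_L)=0$, and Theorem 3(b) gives the bound on cost. $\square$

*Proof of Corollary 1.* The pressures satisfy the hypothesis of Theorem 4 with $R=(1+\epsilon)H_k$. We work on the event obtained in its proof, where now $\theta=h=\epsilon$.

Fix $z$ with $|z|\le s$ and $w_0=p(\emptyset)-p(z)>0$, and put $b=(1+\epsilon)^2s$. For $\lambda\in(\lambda_l,\lambda_{l+1}]$ we have

$$\bar p_l-p(z)\le\min\{w_0,b/\lambda\}.$$

This follows from Lemma 4 if $l\ge1$, and from $w_0\le sk$ if $l=0$.

Let $w=w_0\exp(-(1-2\epsilon)s/b)$. The integral over $(0,\infty)$ of the positive part of $\min\{w_0,b/\lambda\}-w$ equals $b\ln(w_0/w)=(1-2\epsilon)s$. Hence, for every $i$,

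$$U_i-\lambda_ip(z)\le\lambda_iw+(1-2\epsilon)s.$$

Suppose that $y$ is reached in stage $i$. No earlier state has more than $s$ items, so Theorem 3(b) gives

$$s+\lambda_i(p(y)-p(z))\le\lambda_iw+(1-2\epsilon)s+\epsilon+\epsilon s\le\lambda_iw+s.$$

Thus $p(y)-p(z)\le w\le w_0e^{-1+4\epsilon}$, which is the claim. $\square$

## 6 Trapping the Chain in a Grid

A grid can be covered by its columns or by its rows. Each row will be offered in many copies, and we call a row *vacant* if none of its copies is selected. Chen et al. (2023) likewise use repeated copies to bias the proposals of a Metropolis chain.

The first construction is weighted. Fix $\Lambda$, $k\ge1$, $c>0$, $\eta\in(0,\frac15]$, $\tau^\circ\in(0,\infty]$, and finite prices $q_1,\dots,q_k$ with

$$c/j\le q_j\le\Lambda^+(c/j).$$

Put $q=\max_jq_j$ and $\tau_*=\min\{\tau^\circ,\eta c/\ln(1/\eta)\}$. Choose integers $K\ge1+e^{q/\tau_*}$ and $n\ge2/\eta$.

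The elements are the cells of a grid with $k$ rows and $n$ columns, together with $Kn$ separate *ballast* elements for each row. The sets are:

- the $n$ columns, each of cost $(1+\eta)c$;
- for each $j$, $kn$ copies of the set consisting of row $j$ and its ballast, each of cost $(1-4\eta)nq_j$;
- one singleton for each ballast element, of cost $\eta c/(kK)$.

Thus $m=(1+k^2+kK)n$.

**Theorem 5.** *On this instance, consider any policy that has $\lambda(t)\in\Lambda$ whenever $\tau(t)<\tau^\circ$. The probability that some $Y(t)$ with $t\le N$ is feasible and has a vacant row is at most*

$$3k(N+1)\exp\left(-\frac{\eta^2n}{K+2}\right).$$

The second construction has unit costs and needs no ballast. A *component* of an instance is a family of its sets that shares no element with the remaining sets.

**Theorem 6.** *Let $n\ge36$ and $\tau_*>0$. Suppose that a unit-cost instance has a component of one of the following kinds.*

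(a) *A grid with $n$ columns and $\ell$ rows, with one copy of each column and $M\ge2\ell ne^{1/\tau_*}$ copies of each row. Call step $t$ critical if $\tau(t)<\tau_*$ and $1/\ell<\lambda(t)<4/n$.*

(b) *A family of $n$ disjoint singletons, which we also call columns. Call step $t$ critical if $\lambda(t)>1$.*

*Under any policy, the probability that for some $t\le N$ the state $Y(t)$ contains all $n$ columns, while no step before $t$ is critical, is at most $3(N+1)e^{-n/96}$.*

Both proofs use a drift bound in the style of Hajek (1982).

**Lemma 5.** *Let $(\Phi_t)$ be adapted to $(\mathcal F_t)$, with $\Phi_0\le a$ and increments $\Delta_t=\Phi_{t+1}-\Phi_t\in[-1,1]$. Let $\sigma$ be a stopping time and $\xi\in(0,1]$. Suppose that*

$$E[\Delta_t+\xi\Delta_t^2\mid\mathcal F_t]\le0\qquad\text{on }\{t<\sigma,\ \Phi_t>a\}.$$

*Then $P\{\sigma\le N,\ \Phi_\sigma\ge b\}\le3(N+1)e^{-\xi(b-a)}$.*

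*Proof.* We may take $N$ to be an integer. Since $e^w\le1+w+w^2$ for $|w|\le1$, the process $\exp(\xi\Phi_{t\wedge\sigma})$ has nonpositive conditional drift unless $t<\sigma$ and $\Phi_t\le a$. In that case its next value is at most $e^{\xi(a+1)}$. Therefore

$$E\exp(\xi\Phi_{N\wedge\sigma})\le(N+1)e^{\xi(a+1)},$$

and Markov's inequality applies. $\square$

*Proof of Theorem 5.* In the current state, let $C$ be the number of selected columns and $Z$ the number of vacant rows. Let $B_j$ be the number of unselected ballast singletons of row $j$. Define

$$\Phi^j=C-B_j+Z/k,\qquad\sigma=\inf\{t:\max_j\Phi^j_t\ge4\eta n\}.$$

Initially $\Phi^j=1-Kn\le0$. A feasible state in which row $j$ is vacant has $C=n$ and $B_j=0$, so $\Phi^j\ge n$. It therefore suffices to bound $P\{\sigma\le N\}$.

Fix $j$ and a time $t<\sigma$ with $\Phi^j_t>3\eta n$. Write $\tau=\tau(t)$ and $\lambda=\lambda(t)$, and let $\Delta$ be the next increment of $\Phi^j$. We have

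$$C-B_j>3\eta n-1>0,\qquad\text{and hence}\qquad B_j<n.\tag{8}$$

The quantity $mE[\Delta\mid\mathcal F_t]$ is the sum, over all sets, of the acceptance probability times the change in $\Phi^j$. We bound three contributions.

*Columns.* Their contribution is always at most $n-C$. Adding a column changes $v$ by $(1+\eta)c-\lambda Z$. If $\lambda Z\le c$, additions are therefore accepted with probability at most $e^{-\eta c/\tau}$, and removals are always accepted. So the contribution is at most $\alpha n-C$, where $\alpha=e^{-\eta c/\tau}$ if $\lambda Z\le c$ and $\alpha=1$ otherwise.

*Singletons of row $j$.* Additions contribute at most $B_j$. By (8), at least $(K-1)n$ of these singletons are selected. Each removal is accepted with probability at least $\beta$, where $\beta=e^{-\lambda/\tau}$ if row $j$ is vacant and $\beta=1$ otherwise. The contribution is at most $B_j-(K-1)n\beta$. The singletons of other rows do not affect $\Phi^j$.

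*Rows.* The number $Z$ increases only when the last selected copy of a row is removed. There are at most $k$ such copies, and together they contribute at most $1$. Let $\chi=1$ if some vacant row $i$ has $q_i\le\lambda$, and let $\chi=0$ otherwise. Since $t<\sigma$, the gain of such a row is

$$n-C+B_i\ge n-\Phi^i>(1-4\eta)n.$$

Each of its $kn$ copies is therefore accepted when proposed, and lowers $\Phi^j$ by $1/k$. The rows contribute at most $1-n\chi$.

Adding the three bounds gives

$$mE[\Delta\mid\mathcal F_t]\le1-(C-B_j)+n\,[\alpha-(K-1)\beta-\chi].\tag{9}$$

We claim that the bracket is at most $\eta$.

*Case 1: $\chi=1$.* The bracket is nonpositive, since $\alpha\le1$.

*Case 2: $\chi=0$ and $\tau\ge\tau_*$.* If row $j$ is vacant, then $\lambda<q_j\le q$. So $\beta\ge e^{-q/\tau_*}$ whether or not it is vacant. Then $(K-1)\beta\ge1$, and the bracket is again nonpositive.

*Case 3: $\chi=0$ and $\tau<\tau_*$.* Here $\lambda\in\Lambda$. Suppose that $\lambda Z>c$. Among the $Z$ vacant rows, one has index $i\ge Z$. Then $\lambda>c/i$, and so $\lambda\ge\Lambda^+(c/i)\ge q_i$, contrary to $\chi=0$. Thus $\lambda Z\le c$, and $\alpha\le e^{-\eta c/\tau_*}\le\eta$.

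This proves the claim. By (8) and (9),

$$mE[\Delta\mid\mathcal F_t]\le2-2\eta n\le-\eta n.$$

Only $n+Kn$ sets can change $\Phi^j$ by one, and only $k^2n$ sets can change it by $1/k$. Hence $mE[\Delta^2\mid\mathcal F_t]\le(K+2)n$. Apply Lemma 5 with $\xi=\eta/(K+2)$, $a=3\eta n$ and $b=4\eta n$, and sum over $j$. $\square$

*Proof of Theorem 6.* For a component of kind (a), let $C$ and $Z$ count its selected columns and vacant rows, and put $\Phi=C+Z/\ell$. Then $\Phi_0=1$. Let $\sigma$ be the first $t$ at which $\Phi_t\ge3n/4$ or step $t$ is critical. The event in the theorem implies that $\sigma\le N$ and $\Phi_\sigma\ge3n/4$.

Suppose that $t<\sigma$ and $\Phi_t>2n/3$. Let $\nu$ be $m$ times the conditional probability that $Z$ decreases. The rows contribute at most $1-\nu/\ell$ to $mE[\Delta\mid\mathcal F_t]$.

If $\lambda Z\le1$, every column removal is accepted, and the columns contribute at most $n-2C$.

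If $\lambda Z>1$, then some row is vacant and $\lambda>1/\ell$. The step is not critical, so $\lambda\ge4/n$ or $\tau\ge\tau_*$. A vacant row has gain $n-C>n/4$ and cost one. In either case, each of its copies is accepted with probability at least $e^{-1/\tau_*}$. Hence $\nu\ge2\ell n$, and the columns contribute at most $n-C\le n-2C+\nu/(2\ell)$.

Since $C>2n/3-1$ and $n\ge36$, both cases give

$$mE[\Delta\mid\mathcal F_t]\le1+n-2C-\frac{\nu}{2\ell}\le-\frac n4-\frac\nu{2\ell}.$$

Also $mE[\Delta^2\mid\mathcal F_t]\le n+1+\nu/\ell\le2n+\nu/\ell$. Lemma 5 applies with $\xi=\frac18$, $a=2n/3$ and $b=3n/4$.

For kind (b), take $\Phi=C$ and define $\sigma$ in the same way. At a noncritical step every removal is accepted, so $mE[\Delta\mid\mathcal F_t]\le n-2C$ and $mE[\Delta^2\mid\mathcal F_t]\le n$. The same $\xi$, $a$ and $b$ serve. $\square$

## 7 Proof of Main Results

*Proof of Theorem 1(a).* Put $\epsilon'=\epsilon/20$. Take $\Lambda'$ from Lemma 1(c) with $\epsilon'$ in place of $\epsilon$. Apply Theorem 4 with $\epsilon'$, with $R=(1+\epsilon')^2R_k(\Lambda)$, and with the least $T$ allowed by (7). The ratio obtained is at most

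$$(1+\epsilon')^2\,\frac{1+2\epsilon'}{1-\epsilon'}\,R_k(\Lambda)\le(1+\epsilon)R_k(\Lambda).$$

With uniform stage lengths there are at most $N=LT$ steps, which is of the stated order. Since $\ln(9mLT/\delta)=O(\ln N)$, the temperature threshold in (7) is also of the stated order. $\square$

*Proof of Theorem 1(b).* Since $r<R_k(\Lambda)$, we can choose $c$ and finite $q_j\in[c/j,\Lambda^+(c/j)]$ with $\sum_jq_j>rc$. Choose $\eta\le\frac15$ so small that

$$(1-4\eta)\sum_jq_j>r(1+2\eta)c,$$

and form the instance of Theorem 5. The columns and singletons form a cover of cost $(1+2\eta)cn$. A state without a vacant row costs at least $(1-4\eta)n\sum_jq_j>rf^*$.

To check the width, note that an optimal cover must have a vacant row, because $r\ge1$. It therefore contains every column. A row costs at least $(1-4\eta)cn/k\ge\eta cn/k$, and the latter is the total cost of its singletons. So the columns and singletons form an optimal cover, and the instance has width $k$.

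Keep all parameters except $n$ fixed. Then $m$ is a constant multiple of $n$. By Theorem 5, the probability of attaining ratio $r$ by time $N$ is at most $3k(N+1)e^{-3\gamma m}$ for some $\gamma>0$. Take $N=e^{\gamma m}$ and $n$ large. $\square$

*Proof of Theorem 1(c).* Write $\rho=\rho(\Lambda)$. Choose $\eta\le\frac15$ with $(1-\eta)(1-4\eta)/(1+2\eta)>1-\epsilon$. For each $k$, choose $c$ with $\varphi_\Lambda(c)\ge(1-\eta)R_k(\Lambda)c$, and set $q_j=\Lambda^+(c/j)\le\rho c$.

With $\tau^\circ=\infty$, we may take $K=1+\lceil\eta^{-\rho/\eta}\rceil$, which does not depend on $k$. Let $n=\lfloor k/(K+1)\rfloor$. For large $k$, all sets have size at most $k$, and $m\le k^3$. As in part (b), a state without a vacant row costs more than $(1-\epsilon)R_k(\Lambda)f^*$. The exponent in Theorem 5 is of order $k$, and the claim follows. $\square$

*Proof of Theorem 2(a).* Here $\lambda_L=3$. For $1\le c\le2$, identity (1) gives

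$$\varphi_{\Lambda'}(c)\le k\lambda_1+(L-1)(k^{1/L}-1)c\le(L+2)k^{1/L}c.$$

Apply Theorem 4 with $\epsilon=\frac12$ and $R=(L+2)k^{1/L}$. $\square$

*Proof of Theorem 2(b).* Put

$$n=\lfloor k^\gamma\rfloor,\qquad g=\lfloor k^{(1-\gamma)/L}/4\rfloor,\qquad n_i=n(4g)^{i-1},\qquad\ell_i=gn_i.$$

Let $I_i=(1/\ell_i,4/n_i)$. Since $n_{i+1}=4\ell_i$, these intervals are disjoint, and they lie in $(0,1)$ for large $k$.

For each $i\le L$, form level $i$ from $n_L/n_i$ disjoint grids, each with $n_i$ columns, $\ell_i$ rows, and $M=k^6$ copies of each row. Add $n$ singletons on new elements. All sets have size at most $\ell_L\le k$. Each level has $n_L$ columns and $gn_L=\ell_L$ distinct rows. Hence $f^*\le(L+1)n_L$, and $m\le k^8$ for large $k$.

Set $\tau_*=1/(3\ln k)$. Then $\tau_*\le3/\ln m$ and $2\ell_in_ie^{1/\tau_*}\le2k^5\le M$, so Theorem 6 applies to each of the at most $Lk+1$ components. Take $N=\exp(k^\gamma/200)$. For large $k$, the probability that any of their exceptional events occurs is at most

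$$3(Lk+1)(N+1)e^{-n/96}\le\exp(-k^\gamma/200).$$

Suppose that none occurs, and let $Y(t)$ be feasible with $t\le N$. It contains all the singletons, so some earlier step had pressure above $1$.

Now suppose that, for some $i$, no earlier step had pressure in $I_i$ and temperature below $\tau_*$. Then $Y(t)$ omits a column from every grid of level $i$. It must therefore contain a copy of every row of that level, and

$$f(Y(t))\ge gn_L\ge\frac{g}{L+1}f^*>\frac{k^{(1-\gamma)/L}}{8(L+1)}f^*.$$

This proves the contrapositive of the remaining assertion. $\square$

## 8 Conclusion

For covering problems with single-item moves and an empty start, the best worst-case ratio that annealing attains in polynomial time is determined by the pressures it may use at low temperature. Fine compression approaches $H_k$, geometric compression loses an explicit factor, and a fixed pressure loses almost the whole factor $k$. The intervals in Theorem 2(b) lie below the pressure needed to enforce feasibility. Thus the transient period, which has no effect on convergence in probability, can decide the quality of the solution.

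The lower bounds concern uniform single-item proposals and a scalar multiple of the number of uncovered elements. They do not address exchange neighborhoods or separate multipliers for separate constraints. We also leave open the exact ratio for a fixed $k$ when every set, and not only those of an optimal cover, has size at most $k$.

Theorem 3 requires only a bound on the violation at approximate local minima as a function of pressure. Such bounds for the routing and replacement problems that motivated compressed annealing would be a natural next step.
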